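# Sharp Multi-Task Regret of Nonparametric Meta-Prior Thompson Sampling without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse nonparametric meta-prior Thompson sampling (NPM-TS), which learns a population distribution from many short bandit sessions. The existing guarantee concerns a sequential variant that forces every user through every arm, and it assumes both posterior contraction and conditional stability. We treat the concurrent rule with no forced pulls, and we prove contraction from its own adaptive data. For $N$ users with horizon $H$ and a smooth log-density, its multi-task regret is at most $HN^{3/4+o(1)}$ plus a start-up cost. A matching lower bound shows that $3/4$ is the exact worst-case exponent. Averaged over the meta-prior, the regret is at most $N^{1/2+o(1)}$ for fixed $H$. With a bounded meta-prior, it is sublinear for every continuous log-density within the bound.

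## 1 Introduction

A recommender or a clinical decision aid meets many users and interacts only briefly with each. Thompson sampling suits this task when the distribution of users is known. When it is unknown, it must be learned from the noisy rewards that the policy itself chose to collect. The question is how much reward this learning costs.

We study the question for the NPM-TS rule of Mukherjee et al. [2026], which places a Gaussian-process (GP) prior on the joint log-density of arm means and observed context. With $K$ arms and means in $[0,1]$, their Theorem 1 bounds the gap to Thompson sampling with the true prior by

$$
KN+O\Big(H^2\sum_{n<N}\varepsilon_n\Big)+\text{burn-in and tail terms}. \tag{1}
$$

Users are served one at a time, and each first pulls every arm. This *alignment* causes the linear term $KN$. The contraction rate $\varepsilon_n$ is a hypothesis, as is the stability of conditioning on the context. The authors leave concurrent deployment and contraction under adaptive feedback open. We address both for the exact posterior (Table 1).

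| | Mukherjee et al. [2026] | This paper |
|---|---|---|
| Users | sequential | sequential or concurrent |
| Forced pulls | $KN$ | none |
| Contraction and stability | assumed | proved |
| Horizon factor | $H^2$ | $H$ |
| Dependence on $N$ | $KN+\sum_n\varepsilon_n$ | $N^{3/4+o(1)}$ |
| Lower bound | none | matching exponent |

Table 1: Comparison of the main regret bounds.

**Related work.** Alignment arguments for parametric priors appear in Bastani et al. [2022] and Wan et al. [2021]. Basu et al. [2021] and Hong et al. [2022] bound the total Bayes regret in Gaussian hierarchies, which includes a term linear in $N$. The factor $H^2$ in (1) comes from Simchowitz et al. [2021], who measure prior error in total variation. Guha [2026] bounds the Bayesian price of an unknown prior by $O(\sqrt N)$ in a planning model with independent arms and finite reward alphabets. Adusumilli et al. [2026] learn nonparametric priors from adaptive experiments, for estimation loss. None of these gives a multi-task regret rate for NPM-TS.

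Our contraction proof follows the prior-mass and testing method [Ghosal et al., 2000], combined with a stability estimate as in Vollmer [2013] and Knapik and Salomond [2018]. Shrinking a GP to keep its posterior bounded is a device from nonlinear inverse problems [Monard et al., 2021, Giordano and Nickl, 2020]. Other borrowed tools are credited where they are used.

**Contributions.**

- **Regret.** We bound the multi-task regret of concurrent NPM-TS by $HN^{3/4+o(1)}$ plus a start-up cost, and we obtain the exponent $1/2$ on average over the meta-prior.
- **Contraction.** We show that NPM-TS explores enough to learn the log-density uniformly at rate $N^{-1/4+o(1)}$.
- **Sharpness.** We prove that the worst-case exponent $3/4$ cannot be lowered.
- **Consistency.** We prove sublinear regret under continuity alone, for a bounded meta-prior.

Section 2 gives the setting, and Section 3 recalls the method. Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the appendix.

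## 2 Problem Setting

### 2.1 Environment and Interaction Protocol

Fix $K\ge2$ and $d\ge0$, and let $D=K+d$ and $\mathcal Z=[0,1]^D$. A continuous $f:\mathcal Z\to\mathbb R$ defines the density $p_f=e^f/\int e^f$. Users $i=1,\dots,N$ have i.i.d. parameters $z_i=(\mu_i,x_i)\sim p_{f^\star}$. Here $\mu_i\in[0,1]^K$ holds the arm means and $x_i\in[0,1]^d$ is the observed context. Hidden context has been integrated out. Means in $[0,B]$ reduce to this case by rescaling.

Each user receives $H\ge K$ pulls. At interaction $t$, the learner serves user $i(t)$, chooses $a_t$, and receives $r_t=\mu_{i(t),a_t}$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The schedule is deterministic and may interleave users. It has *lag* $L$ if, whenever user $i$ is served, all users $j\le i-L$ have already had at least $K$ pulls. Sequential service has lag $1$. The *batch protocol* of Mukherjee et al. [2026, Algorithm 1], which recruits $b$ users after each round-robin sweep, has lag $bK$. If a budget interrupts that protocol, completing the open sessions changes the regret by at most $bH^2$.

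### 2.2 Observations

Each context is revealed at a deterministic time before its user's first pull. Let $\mathcal D_t$ contain everything observed before action $t$. A user's *state* $s=(x,\tau)$ consists of its context and its own action–reward history. We write $s_t$ for the state of user $i(t)$.

### 2.3 Performance Metric

True-Prior Thompson sampling (TP-TS) runs Thompson sampling for each user with the prior $p_{f^\star}(\mu\mid x)$. Let $\Phi(f^\star)$ be its expected reward per user. The *realised gap* and the *multi-task regret* of a policy are

$$
G_N=N\Phi(f^\star)-\sum_{t=1}^{NH}r_t,\qquad \mathrm{MTR}_N(f^\star)=\mathbb E_{f^\star}G_N .
$$

The reference makes no forced pulls.

## 3 Method

### 3.1 Population Model

Let $W$ be the centred GP with kernel $\exp(-\sum_j(z_j-z_j')^2/2\ell_j^2)$, and let $\mathbb H$ be its reproducing kernel Hilbert space. The meta-prior $Q_0$ is built from $\lambda W$, where $\lambda>0$ is the amplitude.

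Fix any $A\ge\max(1,4/\min_j\ell_j)$. For a power series $f=\sum_\alpha c_\alpha z^\alpha$, define

$$
\|f\|_A=\sum_\alpha|c_\alpha|A^{-|\alpha|}\sqrt{\alpha!}.
$$

This norm is finite for polynomials, for elements of $\mathbb H$, and for almost every path of $W$ (Lemma 2). A larger $A$ covers shorter lengthscales, so the learner's lengthscale need not be correct. The learner does not use $A$.

### 3.2 Hierarchical Posterior and Decision Rule

Let $\varphi_\sigma$ be the Gaussian noise density, and put $\mathcal L_\tau(\mu)=\prod_{(a,r)\in\tau}\varphi_\sigma(r-\mu_a)$. The personal and population posteriors are

$$
\nu^f_s(d\mu)\propto\mathcal L_\tau(\mu)p_f(\mu,x)\,d\mu,\qquad
Q_t(df)\propto Q_0(df)\prod_i\int\mathcal L_{\tau_i}(\mu)p_f(\mu,x_i)\,d\mu .
$$

The product runs over the users and histories in $\mathcal D_t$. Let $a^*(\mu)$ be the best arm, and let $\pi^f(a\mid s)=\nu_s^f(a^*=a)$. NPM-TS draws $f\sim Q_t$, draws $\mu\sim\nu^f_{s_t}$, and plays $a^*(\mu)$. Its action probabilities are therefore

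$$
\pi_t(a)=\int\pi^f(a\mid s_t)\,Q_t(df).
$$

TP-TS uses $\pi_t^\star(a)=\pi^{f^\star}(a\mid s_t)$.

## 4 Theoretical Analysis

**Scope of the analysis.** We analyse the rule of Section 3.2 in three regimes.

- **(R1) Capped GP.** The amplitude is fixed. The prior $Q_0$ is the law of $\lambda W$ conditioned on $\|\lambda W\|_\infty\le M$, where $2\le M=o(\log N)$. The truth is any element of $\mathcal E_N=\{f:\|f\|_\infty\le M-1,\ \|f\|_A\le\log N\}$.
- **(R2) GP with tuned amplitude.** The prior $Q_0$ is the law of $\lambda W$ with $\lambda^2=(\log N)^{-(D+1)}$. The truth is any element of a fixed ball $\{\|f\|_{\mathbb H}\le r\}$, whose radius $r>0$ the learner does not know.
- **(R3) GP with fixed hyperparameters.** The prior $Q_0$ is the law of $\lambda W$ for any fixed $\lambda$. The truth is $Q_0$-almost any function.

With $M=(\log N)^{3/4}$, the cap in (R1) removes less prior mass than any inverse power of $N$, and $\mathcal E_N$ eventually contains every $f$ with $\|f\|_A<\infty$.

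**Theorem 1 (Multi-task regret of concurrent NPM-TS).** *In each regime, for every $H\ge K$ and every schedule of lag $L$,*

$$
|\mathrm{MTR}_N(f^\star)|\le HL+HN^{3/4+o(1)},\qquad
(\mathbb E_{f^\star}G_N^2)^{1/2}\le HL+H^2N^{3/4+o(1)} .
$$

*The $o(1)$ terms do not depend on $H$, the schedule or $f^\star$. In (R3), for any given sequence of horizons and schedules, the bounds hold for almost every $f^\star$ and all sufficiently large $N$.*

The first term pays for the users served before feedback has accumulated. The second pays for learning the population. The regret per interaction is at most $L/N+N^{-1/4+o(1)}$, whatever the session length.

**Theorem 2 (Regret averaged over the meta-prior).** *For the prior of (R1) or (R3),*

$$
\Big|\int\mathrm{MTR}_N(f)\,Q_0(df)\Big|\le HL+H^3N^{1/2+o(1)} .
$$

The averaged regret is a sum of posterior covariances. It is therefore quadratic in the contraction rate, whereas (1) is linear in it.

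Define the *exponent* of a sequence $a_N$ as $\limsup_N\log\max(a_N,1)/\log N$.

**Theorem 3 (Sharpness).** *Fix $H\ge K$ and the lag $L$.*

1. *For every sequence of policies and every $r>0$, the exponent of $\sup_{\|f\|_{\mathbb H}\le r}\mathbb E_f|G_N|$ is at least $3/4$.*
2. *For NPM-TS in (R1) or (R2), the supremum of $|\mathrm{MTR}_N(f)|$ over the regime's class has exponent exactly $3/4$.*
3. *For NPM-TS in (R1) with $d=0$ and $M=(\log N)^{3/4}$, the signed regret $\sup_{f\in\mathcal E_N}\mathrm{MTR}_N(f)$ has exponent exactly $3/4$.*

Thus no policy tracks the value of TP-TS with a smaller worst-case exponent than NPM-TS. The proof also rules out any Hellinger rate $n^{-\beta}$ with $\beta>1/4$ uniformly on a ball of $\mathbb H$, even for aligned data. A faster uniform polynomial rate therefore cannot be substituted into (1).

The last result drops smoothness. The support assumption of Mukherjee et al. [2026] amounts to continuity of $f^\star$.

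**Theorem 4 (Sublinear regret under continuity).** *Fix $H\ge K$, and take the prior of (R1) with a fixed cap $M$. Serve users sequentially or by the batch protocol with fixed $b$. Then $\mathrm{MTR}_N(f^\star)=o(N)$ for every continuous $f^\star$ with $\|f^\star\|_\infty<M$.*

## 5 Conclusion

NPM-TS supplies its own exploration. Under concurrent, adaptive feedback it learns a smooth population with worst-case regret exponent $3/4$, and with prior-averaged exponent at most $1/2$.

**Scope of the results.** The guarantees that are uniform over populations use a cap or a tuned amplitude. For a fixed, uncapped GP we obtain almost-everywhere and averaged guarantees. The $o(1)$ terms decay slowly and depend on $K$, $d$ and $\sigma$. The lower bounds hold along subsequences of $N$, and only the one for the realised gap concerns all policies.

**Future work.** The best horizon dependence remains open, as does the sharpness of Theorem 2. We have not analysed particle approximations or information-directed rules.

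# Appendix

## A Notation

Write $\operatorname{osc}(g)=\sup g-\inf g$ and $m_\alpha(f)=\int z^\alpha p_f$. Positive constants $c,C$ depend only on the fixed model parameters. In Sections B.5 and B.6 they may also depend on $H$ and the fixed schedule parameters. Throughout, $N$ is sufficiently large and $k=\lceil\log N/(2\log\log N)\rceil$. Then

$$
k!=N^{1/2+o(1)},\qquad(\log N)^{k/2}=N^{1/4+o(1)},\qquad C^k=N^{o(1)}. \tag{2}
$$

Action probabilities are functions of the observed data, so they cancel from likelihood ratios. This has two consequences under any policy.

First, under $\mathbb P_f$ the law of $\mu_{i(t)}$ given $\mathcal D_t$ is $\nu^f_{s_t}$.

Second, let $\Lambda_t(f)$ be the likelihood ratio of $\mathcal D_t$ under $f$ against $f^\star$. It is a $\mathbb P_{f^\star}$-martingale, and $Q_t\propto\Lambda_tQ_0$. If $\|f-f^\star\|_\infty\le\delta$, then $p_f\ge e^{-2\delta}p_{f^\star}$, and so $\Lambda_t(f)\ge e^{-2N\delta}$. Hence, on every history,

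$$
Q_t(df)\le\frac{e^{2N\delta}}{Q_0(\|f-f^\star\|_\infty\le\delta)}\,\Lambda_t(f)\,Q_0(df). \tag{3}
$$

## B Proofs for Section 4

**Proof idea.** Some users happen to receive arms $1,\dots,K$ on their first $K$ pulls. Reweighting these users estimates the population moments, and the moments determine a smooth log-density in the uniform norm. NPM-TS then has nearly the action probabilities of TP-TS, in a multiplicative sense. The estimators serve only in the analysis.

### B.1 Properties of the Prior

**Lemma 1 (Polynomial coefficients).** *If $q=\sum c_\alpha z^\alpha$ has total degree at most $j$, then $\|q\|_\infty\le\sum|c_\alpha|\le C_0^j\|q\|_{L^2(\mathcal Z)}$, where $C_0=2^{D+4}$.*

*Proof.* The orthonormal Legendre polynomial of degree $m$ on $[0,1]$ has absolute coefficient sum $\sqrt{2m+1}\sum_l\binom ml\binom{m+l}l\le16^m$. Expand $q$ in products of these polynomials. There are at most $(j+1)^D\le2^{Dj}$ terms, each with a coefficient of size at most $\|q\|_2$. ∎

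**Lemma 2 (Approximation and prior mass).**

- (a) *If $f=\sum c_\alpha z^\alpha$, then $\sum_{|\alpha|\ge j}|c_\alpha|\le C^{j+1}\|f\|_A/\sqrt{j!}$. In particular, $\|f\|_\infty\le C\|f\|_A$.*
- (b) *We have $\|f\|_A\le C\|f\|_{\mathbb H}$ and $\Pr(\|W\|_A>v)\le2e^{-cv^2}$.*
- (c) *If $\|f\|_A<\infty$, some $\tilde f\in\mathbb H$ satisfies $\|f-\tilde f\|_\infty\le N^{-3/2+o(1)}\|f\|_A$ and $\|\tilde f\|_{\mathbb H}\le N^{o(1)}\|f\|_A$.*
- (d) *For $f\in\mathbb H$ and $\delta>0$,*
$$
-\log\Pr(\|\lambda W-f\|_\infty\le\delta)\le\frac{\|f\|_{\mathbb H}^2}{2\lambda^2}+C\log^{D+1}(2+\lambda/\delta).
$$

*Proof.* (a) If $|\alpha|=m\ge j$, then $\alpha!\ge m!/D^m\ge j!(m-j)!/D^m$. Thus $A^m/\sqrt{\alpha!}\le e^{A^2D/2}(A\sqrt D)^j/\sqrt{j!}$.

(b) Put $\omega(z)=\exp(-\sum_jz_j^2/2\ell_j^2)$ and $S_\xi(z)=\sum_\alpha\xi_\alpha(z/\ell)^\alpha/\sqrt{\alpha!}$. Expanding the kernel shows that $W$ has the law of $\omega S_\xi$ with i.i.d. standard normal $\xi_\alpha$. It also shows that $\mathbb H$ consists of the functions $\omega S_\xi$ with square-summable $\xi$, normed by $\|\xi\|_2$.

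Since $(\alpha+\alpha')!\le2^{|\alpha+\alpha'|}\alpha!\,\alpha'!$, we have $\|fg\|_{2a}\le\|f\|_a\|g\|_a$ for every $a>0$. The bound $\sqrt{(2m)!}\le2^mm!$ gives $\|\omega^{\pm1}\|_{A/2}<\infty$. Therefore $\|\omega S_\xi\|_A\le C\sum_\alpha2^{-|\alpha|}|\xi_\alpha|$. Cauchy–Schwarz gives the first claim. The triangle inequality for the sub-Gaussian norm gives the second.

(c) The function $F=f/\omega$ satisfies $\|F\|_{2A}\le C\|f\|_A$. Let $\tilde f$ be $\omega$ times the Taylor polynomial of $F$ of degree $6k$. Part (a), applied with $2A$, bounds the error because $(6k)!=N^{3+o(1)}$. Moreover,
$$
\|\tilde f\|_{\mathbb H}\le\sum_{|\alpha|\le6k}|F_\alpha|\ell^\alpha\sqrt{\alpha!}\le C^k\|f\|_A .
$$

(d) The Cameron–Martin formula and symmetry bound the probability below by $e^{-\|f\|_{\mathbb H}^2/2\lambda^2}\Pr(\|W\|_\infty\le\delta/\lambda)$. For the squared-exponential process on a cube and small $\delta$, van der Vaart and van Zanten [2009, Lemma 4.6] prove $-\log\Pr(\|W\|_\infty\le\delta)\le C\log^{D+1}(1/\delta)$. Unequal lengthscales reduce to this case by rescaling the coordinates and enlarging the cube. ∎

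### B.2 Contraction under Adaptive Feedback

Let $\mathcal F=\{f:\|f\|_\infty\le M,\ \|f\|_A\le v\}$, where $M=o(\log N)$ and $v\le N^{o(1)}$. Controlling a log-density through moments is in the spirit of Barron and Sheu [1991].

**Lemma 3 (Stability).** *If $f,f'\in\mathcal F$ and $|m_\alpha(f)-m_\alpha(f')|\le\eta$ for all $|\alpha|\le k$, then $\operatorname{osc}(f-f')\le N^{o(1)}(\eta+N^{-1/4})$.*

*Proof.* The function $g=\log p_f-\log p_{f'}$ differs from $f-f'$ by a constant. By Lemma 2(a), $g=q+g_0$ with $\deg q\le k$ and $\|g_0\|_\infty\le\delta=N^{-1/4+o(1)}$. The mean value theorem gives $p_f-p_{f'}=\bar p\,g$ with $e^{-2M}\le\bar p\le e^{2M}$. By Lemma 1,

$$
e^{-2M}\|q\|_2^2\le\int q\,(p_f-p_{f'})-\int\bar p\,q\,g_0\le(C_0^k\eta+e^{2M}\delta)\|q\|_2 .
$$

Finally, $\operatorname{osc}(g)\le2C_0^k\|q\|_2+2\delta$. Apply (2). ∎

Let $Y_{i,j}$ be $\mu_{i,j}$ plus the noise of user $i$'s $j$-th pull, for $j\le K$. The pairs $(Y_i,x_i)$ are i.i.d., and $Y_i$ is observed if the first $K$ actions are $1,\dots,K$. Let $t(i,j)$ be the time of that $j$-th pull. Following Horvitz and Thompson [1952], define

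$$
\hat\phi_n=\frac1n\sum_{i\le n}\phi(Y_i,x_i)\prod_{j=1}^K\frac{\mathbf 1\{a_{t(i,j)}=j\}}{\pi_{t(i,j)}(j)} .
$$

Let $t_n$ be the first time at which $\mathcal D_t$ contains $K$ pulls of each of the users $1,\dots,n$. Put
$$
\mathcal G_n=\{Q_t(\|f\|_\infty\le M)\ge1/2\text{ for all }t\le t_n\}.
$$
Both $\hat\phi_n$ and $\mathcal G_n$ are determined by $\mathcal D_{t_n}$.

**Lemma 4 (Implicit exploration).** *Suppose $|\phi|\le1$ and $\phi(y,x)=0$ whenever $\|y\|_\infty>y_0$, where $y_0\ge1$. Put $\rho=(2K)^{-1}\exp(-2M-2Ky_0/\sigma^2)$. Under NPM-TS, for every population $f$ and every $\kappa>0$,*

$$
\mathbb P_f\big(\mathcal G_n,\ |\hat\phi_n-\mathbb E_f\phi(Y_1,x_1)|\ge\kappa\big)\le4\exp\big(-n\kappa^2\rho^{2K}/(8K)\big).
$$

*Proof.* Consider a state with fewer than $K$ rewards, all in $[-y_0,y_0]$. If $\|f'\|_\infty\le M$, the log-density of $\nu_s^{f'}$ oscillates by at most $2M+2Ky_0/\sigma^2$. Each cell $\{a^*=j\}$ has volume $1/K$, so $\pi^{f'}(j\mid s)\ge2\rho$. Thus $\pi_t(j)\ge\rho$ in such a state whenever $Q_t(\|f'\|_\infty\le M)\ge1/2$.

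Condition on all user parameters and all noise variables, so that only the actions are random. Define $S_t$ by the formula for $n\hat\phi_n$, keeping only the factors with $t(i,j)\le t$. Every new factor has conditional mean one. Hence $S_t$ is a martingale in global time, started at $\sum_{i\le n}\phi(Y_i,x_i)$.

Stop it before the first action at which $Q_t(\|f'\|_\infty\le M)<1/2$. This condition is known before that action, and stopping changes nothing on $\mathcal G_n$. The stopped martingale moves only at $nK$ deterministic times. An increment vanishes unless $\|Y_i\|_\infty\le y_0$ and the user's earlier actions were $1,\dots,j-1$. Every increment is therefore at most $\rho^{-K}$ in absolute value.

Apply Azuma's inequality to the stopped martingale and Hoeffding's inequality to its starting value, each with deviation $n\kappa/2$. ∎

For $0\le R\le N^{o(1)}$, consider the conditions

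$$
f^\star\in\mathcal F,\qquad Q_0(\|f-f^\star\|_\infty\le1/N)\ge e^{-R}, \tag{4}
$$

$$
\int_{\mathcal F^c}e^{2\|f\|_\infty}\,Q_0(df)\le e^{-R}N^{-10}. \tag{5}
$$

**Proposition 5 (Uniform contraction).** *Assume (5). Assume also that either (4) holds or $f^\star$ is drawn from $Q_0$. Write $w(f)=\operatorname{osc}(f-f^\star)$. There is a deterministic $E_N=N^{1/4+o(1)}$ with the following property. Put $\varepsilon_n=E_N/\sqrt n$. With probability at least $1-N^{-6}$,*

$$
\int_{\{w>\varepsilon_{i(t)-L}\}}e^{w(f)}\,Q_t(df)\le\frac1N\qquad\text{for all $t$ with $i(t)>L$.} \tag{6}
$$

*Proof.* **Step 1: moment estimates.** We use Hermite estimators, as in Wu and Yang [2020]. For $\alpha=(\alpha',\alpha'')$ with $|\alpha|\le k$, let

$$
\mathrm{He}_\alpha(y,x)=x^{\alpha''}\,\mathbb E\big(y+\sqrt{-1}\,\sigma\xi\big)^{\alpha'},\qquad\xi\sim\mathcal N(0,I_K).
$$

Rotation invariance of a complex Gaussian gives $\mathbb E_f\mathrm{He}_\alpha(Y_1,x_1)=m_\alpha(f)$.

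Take $y_0=1+\sigma\sqrt{8\log N}$. A standard normal variable has $L^m$ norm at most $\sqrt m$. By Minkowski's inequality,

$$
\sup_{\|y\|_\infty\le y_0}|\mathrm{He}_\alpha|\le V:=(y_0+\sigma\sqrt k)^k,\qquad
\|\mathrm{He}_\alpha(Y_1,x_1)\|_{L^2}\le(1+2\sigma\sqrt{2k})^k .
$$

Both bounds are $N^{1/4+o(1)}$ by (2). Since $\mathbb P_f(\|Y_1\|_\infty>y_0)\le2KN^{-4}$, truncation at $y_0$ changes the mean by at most $1/N$.

Apply Lemma 4 to $\phi=V^{-1}\mathrm{He}_\alpha\mathbf 1\{\|y\|_\infty\le y_0\}$, with $\kappa=\rho^{-K}\sqrt{8K(R+11\log N)/n}$. Here $\rho^{-K}=N^{o(1)}$. Put
$$
\hat m_{n,\alpha}=V\hat\phi_n,\qquad\eta_n=V\kappa+1/N\le N^{1/4+o(1)}/\sqrt n .
$$
The set $B_n=\{f:\max_{|\alpha|\le k}|\hat m_{n,\alpha}-m_\alpha(f)|>\eta_n\}$ is determined by $\mathcal D_{t_n}$. A union bound over $\alpha$ gives

$$
\mathbb P_f(\mathcal G_n,\ f\in B_n)\le e^{-R}N^{-10}\qquad\text{for every $f$.} \tag{7}
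$$

**Step 2: posterior bounds at all times.** Consider the $N+1$ processes

$$
\int_{\mathcal F^c}e^{2\|f\|_\infty}\,dQ_t\qquad\text{and}\qquad\mathbf 1_{\mathcal G_n}Q_t(B_n)\quad(t\ge t_n,\ n\le N).
$$

Under (4), inequality (3) gives $Q_t\le e^{R+2}\Lambda_tQ_0$. By Fubini's theorem, (5) and (7), each process is then dominated by a nonnegative martingale of mean at most $e^2N^{-10}$. If instead $f^\star\sim Q_0$, each process is itself such a martingale under the joint law.

By Ville's maximal inequality, all the processes stay below $N^{-2}$, except with probability $O(N^{-7})$. In that case the bound on the first process implies every $\mathcal G_n$. By (5) and (7), after excluding a further probability $O(N^{-9})$, we also have $f^\star\in\mathcal F\setminus\bigcup_nB_n$.

**Step 3: conclusion.** Let $n=i(t)-L$, so that $t\ge t_n$. Every $f\in\mathcal F\setminus B_n$ has moments within $2\eta_n$ of those of $f^\star$. Since $n\le N$, Lemma 3 gives $w(f)\le\varepsilon_n$ for a suitable $E_N$. The remaining $f$ contribute at most $2e^{4M}N^{-2}\le1/N$ to the integral in (6). ∎

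**Verification in the three regimes.**

In (R1), the ball in (4) lies inside the cap. Lemma 2(c,d) therefore gives the prior-mass bound with $R=N^{o(1)}$. Take $v=R+\log N$. The cap has probability bounded away from zero, so the left side of (5) is at most $Ce^{2M-cv^2}$. This proves (5).

In (R2), Lemma 2(d) gives the prior-mass bound with $R=C\lambda^{-2}$. Take $v$ to be a large constant and $M=Cv$, so that $\mathcal F=\{\|f\|_A\le v\}$ contains $f^\star$. By Cauchy–Schwarz and Lemma 2(a,b), the left side of (5) is at most $Ce^{-cv^2/\lambda^2}$. This proves (5) for large $v$.

In (R3), the same estimate gives (5) with $R=0$, $v=(\log N)^{2/3}$ and $M=Cv$. Apply the proposition with $f^\star\sim Q_0$. By Markov's inequality, the set of $f^\star$ for which (6) fails with $\mathbb P_{f^\star}$-probability above $N^{-2}$ has prior mass at most $N^{-4}$. The Borel–Cantelli lemma applies.

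In every regime, therefore, (6) holds with $\mathbb P_{f^\star}$-probability at least $1-N^{-2}$ for large $N$.

### B.3 Prior Sensitivity

Let $u^f(s,a)\in[0,H]$ be a user's expected remaining reward under population $f$, when $a$ is played in state $s$ and $\pi^f$ is followed afterwards. Put $\bar u^f(s)=\sum_a\pi^f(a\mid s)u^f(s,a)$. Let $\mathrm{MTR}^{(i)}$ be user $i$'s contribution to the regret. The identity below is the performance-difference formula of Kakade and Langford [2002].

**Lemma 6 (Value identity).** *For any policy with action probabilities $\pi_t$,*

$$
\mathrm{MTR}^{(i)}(f)=\sum_{t:i(t)=i}\mathbb E_f\sum_a\big(\pi^f(a\mid s_t)-\pi_t(a)\big)u^f(s_t,a). \tag{8}
$$

*If $w=\operatorname{osc}(f-f')$, then*

$$
e^{-w}\le\frac{\pi^{f'}(a\mid s)}{\pi^f(a\mid s)}\le e^w,\qquad|u^f(s,a)-u^{f'}(s,a)|\le H^2\min(1,w). \tag{9}
$$

*Proof.* Given $\mathcal D_t$ and $a_t$, the mean of $r_t$ plus $\bar u^f$ at the user's next state is $u^f(s_t,a_t)$. Telescoping gives (8).

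The ratio $d\nu_s^{f'}/d\nu_s^f$ lies in $[e^{-w},e^w]$, which gives the first part of (9). The two joint laws of $\mu$ and the remaining trajectory thus have density ratio at least $e^{-Hw}$. Their total variation distance is at most $\min(1,Hw)$, and the sum of the mean rewards lies in $[0,H]$. ∎

**Lemma 7 (Multiplicative errors cost one factor of $H$).** *Suppose a policy satisfies $|\pi_t(a)/\pi_t^\star(a)-1|\le\epsilon$ for all $a$ and all histories with $i(t)=i$. Then $|\mathrm{MTR}^{(i)}(f^\star)|\le CH\epsilon$.*

*Proof.* The claim is trivial for $\epsilon>1/2$, so assume $\epsilon\le1/2$. Under the personal posterior, let $\Delta_t(a)\in[0,1]$ be the expected regret of arm $a$. Let $I_t(a)$ be the mutual information between its reward and $a^*$.

We first adapt the information-ratio argument of Russo and Van Roy [2016]. The predictive reward is sub-Gaussian with variance proxy $\bar\sigma^2=\sigma^2+1/4$. The variational formula for relative entropy gives, under the personal posterior,
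$$
\big(\mathbb E[\mu_a\mid a^*=a]-\mathbb E\mu_a\big)^2\le2\bar\sigma^2I_t(a)/\pi_t^\star(a).
$$
The $\pi_t^\star$-average of these differences is $\sum_a\pi_t^\star\Delta_t$. Cauchy–Schwarz then gives $(\sum_a\pi_t^\star\Delta_t)^2\le2\bar\sigma^2K\sum_a\pi_t^\star I_t$. Since $\pi_t/\pi_t^\star\in[1/2,3/2]$, it follows that
$$
\Big(\sum_a\pi_t\Delta_t\Big)^2\le9\bar\sigma^2K\sum_a\pi_tI_t .
$$
The expected information about $a^*$ totals at most $\log K$. From any history onwards, user $i$'s expected remaining regret is therefore at most
$$
\varrho=3\bar\sigma\sqrt{KH\log K}\ge1 .
$$
The same holds for TP-TS. If $H\epsilon^2\ge1$, this proves the lemma.

Suppose $H\epsilon^2<1$. Let $\tilde{\mathbb P}$ be the law under which user $i$ is served by $\pi^\star_t$ and all others by the given policy. With sums and products over $\{t:i(t)=i\}$, put
$$
X=\sum_t\Delta_t(a_t),\qquad\Gamma=\prod_t\frac{\pi_t(a_t)}{\pi_t^\star(a_t)} .
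$$
Then $\Gamma=d\mathbb P/d\tilde{\mathbb P}$, and so $\mathrm{MTR}^{(i)}=\tilde{\mathbb E}[(\Gamma-1)X]$.

Expanding $X^2$ and using the bound on remaining regret gives $\tilde{\mathbb E}X^2\le\varrho+2\varrho^2\le3\varrho^2$. Each factor of $\Gamma$ has conditional mean one and conditional variance at most $\epsilon^2$. Hence $\tilde{\mathbb E}(\Gamma-1)^2\le(1+\epsilon^2)^H-1\le2H\epsilon^2$. By Cauchy–Schwarz, $|\mathrm{MTR}^{(i)}|\le\sqrt{6H}\,\epsilon\varrho$. ∎

### B.4 Proofs of the Main Multi-Task Regret Bounds

*Proof of Theorem 1.* Call user $i$ *late* if $i>L$ and $\varepsilon_{i-L}\le1$. At most $L+N^{1/2+o(1)}$ users are not late, and each contributes at most $H$. For a late user, (6) and (9) give

$$
\Big|\frac{\pi_t(a)}{\pi_t^\star(a)}-1\Big|\le\int(e^w-1)\,dQ_t\le3\varepsilon_{i-L}. \tag{10}
$$

Define an auxiliary policy that follows NPM-TS, except that it uses $\pi_t^\star$ for a late user whenever the left side of (10) exceeds $3\varepsilon_{i-L}$ for some $a$. Couple the two policies with the same noise. They agree with probability at least $1-N^{-2}$, so their total rewards differ by at most $H$ in $L^2$. It suffices to treat the auxiliary policy. The first bound follows from Lemma 7 and $\sum_{n\le N}\varepsilon_n\le N^{3/4+o(1)}$.

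For the second bound, generate each action by applying the inverse distribution function to a uniform variable attached to that user and pull. Run a copy of TP-TS for each user with the same parameter, noise and uniforms. The total rewards of these copies are i.i.d., with mean $\Phi(f^\star)$ and standard deviation at most $CH$.

For a late user $i$, let $F_i$ be the event that one of its uniforms falls within $3\varepsilon_{i-L}$ of a cumulative action probability of its copy. These events are independent, and $\Pr(F_i)\le6KH\varepsilon_{i-L}$. Outside $F_i$, induction over pulls shows that the user and its copy take identical actions. Put $m=\sum_i\Pr(F_i)\le HN^{3/4+o(1)}$. Then

$$
\|G_N\|_{L^2}\le CH\sqrt N+H\big(L+N^{1/2+o(1)}\big)+H(m+\sqrt m).\qquad∎
$$

*Proof of Theorem 2.* Let $f\sim Q_0$ be the truth, and draw $f'\sim Q_t$. Given $\mathcal D_t$, the two are i.i.d. After averaging over $f$, the $t$-th term of (8) therefore equals

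$$
\frac12\,\mathbb E\sum_a\big(\pi^f-\pi^{f'}\big)(a\mid s_t)\,\big(u^f-u^{f'}\big)(s_t,a).
$$

By (9), its absolute value is at most $H^2\,\mathbb E\min(1,\operatorname{osc}(f-f'))^2$. For $i(t)>L$, Proposition 5 bounds this by $H^2(\varepsilon_{i(t)-L}^2+2/N)$. The first $L$ users contribute at most $HL$. Sum over $t$, using $\sum_{n\le N}\varepsilon_n^2\le N^{1/2+o(1)}$. ∎

### B.5 Proof of the Lower Bounds

We perturb the population by a polynomial of high degree. Gaussian noise hides the perturbation, but the value of TP-TS still responds to it. In Lemmas 8–10, $f$ and $g$ depend only on $\mu$, so contexts play no role.

For $\mu\in\mathbb R^K$, let $\mathbb E^f_\mu$ denote expectation when $\pi^f$ serves a user with mean vector $\mu$. Index that user's states and actions by $h\le H$, and define

$$
\psi_{f,a}(\mu)=\mathbb E^f_\mu\sum_{h=1}^H\big[\mu_{a_h}+u^f(s_h,a)-\bar u^f(s_h)\big],\qquad\psi_f(\mu)=\psi_{f,a^*(\mu)}(\mu).
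$$

On the cube, $|\psi_f|\le2H^2$. Each $\psi_{f,a}$ is real-analytic on $\mathbb R^K$. Indeed, it is a finite sum over action strings of Gaussian convolutions of bounded functions, some multiplied by a coordinate of $\mu$.

**Lemma 8 (First variation).** *If $\|g\|_\infty\le1$ and $\int g\,p_f=0$, then*
$$
\Phi(f+g)=\Phi(f)+\int\psi_f\,g\,p_f+O(\|g\|_\infty^2),
$$
*uniformly in $f$.*

*Proof.* Replace $f$ by $f+g$ in both the population and the policy. The joint density of $\mu$ and the trajectory is multiplied by

$$
\frac{e^{g(\mu)}}{\int e^gp_f}\prod_h\frac{\nu^f_{s_h}(e^g\mid a^*=a_h)}{\nu^f_{s_h}(e^g)}=1+g(\mu)+\sum_h\zeta_h+O(\|g\|_\infty^2),
$$

where $\zeta_h=\nu^f_{s_h}(g\mid a^*=a_h)-\nu^f_{s_h}(g)$. Multiply by $\sum_h\mu_{a_h}$ and take expectations. Given $(\mu,s_h)$, the variable $\zeta_h$ has mean zero, so rewards before step $h$ drop out of its term. That term equals

$$
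\mathbb E\big[\zeta_hu^f(s_h,a_h)\big]=\mathbb E\big[g(\mu)\{u^f(s_h,a^*(\mu))-\bar u^f(s_h)\}\big].
$$

Summing the terms gives the claim. ∎

Expand $\psi_f=\sum_jq_{f,j}$ in $L^2(p_f)$, where $q_{f,j}$ is a polynomial of degree at most $j$ orthogonal to all polynomials of degree below $j$. Let $\beta_j(f)=\|q_{f,j}\|_{L^2(p_f)}\le2H^2$.

**Lemma 9 (The first variation is not analytic).** *There is $c_0\in(0,1]$ with the following property. For every probability measure $\Pi$ on $\{\|f\|_\infty\le c_0\}$, infinitely many $j$ satisfy $\int\beta_j^2\,d\Pi\ge(4C_0)^{-2j}$.*

*Proof.* **Step 1: two branches differ.** Let
$$
J_f(\mu)=\psi_{f,1}(\mu)-\psi_{f,2}(\mu)=\mathbb E_\mu^f\sum_h\big[u^f(s_h,1)-u^f(s_h,2)\big].
$$
Take $f=0$ and $\mu=(m,-m,\dots,-m)$, and let $m\to\infty$. Fix an action string and its noise, and let $S$ be the set of arms pulled. The personal posterior converges weakly to a product measure $\nu_S$. Its coordinate $a$ is uniform if $a\notin S$, equals $1$ if $a=1\in S$, and equals $0$ otherwise. Under $\nu_S$ the best arm is almost surely unique.

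Write $u_n(\nu,a)$ and $\bar u_n(\nu)$ for the Thompson-sampling values with posterior $\nu$ and $n$ pulls left. At any $\nu$ with an almost surely unique best arm, the action probabilities are weakly continuous. Bayes updates preserve weak convergence and null sets, and the predictive densities converge in $L^1$. By induction on $n$, the values are weakly continuous there too.

Dominated convergence now shows that $J_0(\mu)$ tends to an expected sum of terms $u_n(\nu_S,1)-u_n(\nu_S,2)$. There are three cases.

- If $1\in S$, Thompson sampling plays arm $1$ from then on. The term is $1-\int\mu_2\,d\nu_S\ge1/2$.
- If $1,2\notin S$, the term is zero by symmetry.
- If $1\notin S$ and $2\in S$, Thompson sampling chooses among the exchangeable unpulled arms, so $u_n(\nu_S,1)=\bar u_n(\nu_S)$. Arm $2$ has mean zero and gives no information, so $u_n(\nu_S,2)=\bar u_{n-1}(\nu_S)$. The term is nonnegative.

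The first case occurs at $h=2$ with probability $1/K$. Hence $J_0(\mu^0)>0$ for some $\mu^0\in\mathbb R^K$. By (9), $|J_f(\mu^0)-J_0(\mu^0)|\le C\|f\|_\infty$. So $J_f\not\equiv0$ whenever $\|f\|_\infty\le c_0$, for a small enough $c_0$.

**Step 2: slow decay.** Suppose $\sum_j(2C_0)^j\beta_j(f)<\infty$ for such an $f$. Since $p_f\ge e^{-2}$, Lemma 1 shows that $\sum_jq_{f,j}$ converges uniformly on the complex polydisc of radius $2$. Its analytic sum agrees with $\psi_{f,1}$ on the interior of $\{a^*=1\}$, and with $\psi_{f,2}$ on the interior of $\{a^*=2\}$. The identity theorem gives $J_f\equiv0$, a contradiction.

The series therefore diverges for every such $f$. By Tonelli's theorem, $\int\beta_j\,d\Pi\ge(4C_0)^{-j}$ infinitely often. Jensen's inequality completes the proof. ∎

The next lemma is the moment-matching calculation of Wu and Yang [2020].

**Lemma 10 (Noise hides high degrees).** *Let $\mu\sim p_f$ and $\bar Y=\mu+\mathcal N(0,\varsigma^2I_K)$, where $\varsigma^2=\sigma^2/H$. If $g$ is orthogonal in $L^2(p_f)$ to all polynomials of degree below $j$, where $j\ge1$, then*
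$$
\mathbb E\big(\mathbb E[g(\mu)\mid\bar Y]\big)^2\le C^j\|g\|_\infty^2/j!.
$$

*Proof.* Let $\bar\mu=\mathbb E\mu$. By Jensen's inequality, the density of $\bar Y$ is at least $e^{-K/2\varsigma^2}\varphi_\varsigma(y-\bar\mu)$. Integrating over $y$ bounds the left side by

$$
e^{K/2\varsigma^2}\iint(gp_f)(\mu)\,(gp_f)(\mu')\,e^{\langle\mu-\bar\mu,\mu'-\bar\mu\rangle/\varsigma^2}\,d\mu\,d\mu' .
$$

Expand the exponential. The terms of order below $j$ vanish. The others sum to at most $\|g\|_\infty^2\sum_{m\ge j}(K/\varsigma^2)^m/m!$. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 1. Fix $\gamma\in(0,1/8)$ and a measure $\Pi$ as in Lemma 9. Along the indices $j$ supplied by that lemma, set

$$
N=\big\lceil(j!)^{1/(1/2+2\gamma)}\big\rceil,\qquad\theta=N^{-1/4-2\gamma}.
$$

Then $\sqrt{j!}=N^{1/4+\gamma+o(1)}$ and $C^j=N^{o(1)}$.

**The perturbation.** For $\|f\|_\infty\le c_0$, put $g=\theta q_{f,j}$. Lemma 1 gives $\|g\|_\infty\le\theta N^{o(1)}$ and $\|g\|_A\le N^{-\gamma+o(1)}$. Let $\tilde g$ be the approximation from Lemma 2(c), and put $f^+=f+\tilde g$. Uniformly in $f$, we have $\|\tilde g\|_{\mathbb H}\to0$ and $\|\tilde g-g\|_\infty\le1/N$. By (9), $\Phi$ is Lipschitz in the uniform norm. Lemma 8 therefore yields

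$$
N\Phi(f^+)-N\Phi(f)\ge N^{3/4-2\gamma}\beta_j(f)^2-N^{1/2}. \tag{11}
$$

**Indistinguishability.** Give each user a table containing its context and $H$ independent rewards from every arm. The total reward $\Sigma=\sum_tr_t$ of any policy can be generated from these tables and independent randomness.

Under $f$, the vector $\bar Y$ of arm averages is sufficient for $\mu$. The likelihood ratio of one table under $f^+$ against $f$ is thus

$$
\frac{\mathbb E_f[e^{\tilde g}\mid\text{table}]}{\mathbb E_fe^{\tilde g}}=1+\mathbb E_f[g\mid\bar Y]+O(\|g\|_\infty^2+1/N).
$$

By Lemma 10, the $\chi^2$-divergence for one table is at most $N^{-1-6\gamma+o(1)}$. For all $N$ tables it satisfies

$$
\chi^2\le N^{-6\gamma+o(1)}. \tag{12}
$$

**Part 1.** Take $\Pi=\delta_0$ and $f=0$. Both $f$ and $f^+$ eventually lie in the ball. By Le Cam's two-point argument, (11) and (12),

$$
\mathbb E_f|G_N|+\mathbb E_{f^+}|G_N|\ge N|\Phi(f^+)-\Phi(f)|\,\big(1-\sqrt{\chi^2}\big)\ge N^{3/4-2\gamma-o(1)}.
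$$

Let $\gamma\downarrow0$. The Hellinger distance between $p_f$ and $p_{f^+}$ is of order $\theta\beta_j(0)=N^{-1/4-2\gamma+o(1)}$. Together with (12), this also proves the remark after Theorem 3.

**Part 2.** Suppose $f$ lies in the regime's class. By Cauchy–Schwarz, (12) and the second bound of Theorem 1,
$$
|\mathbb E_{f^+}\Sigma-\mathbb E_f\Sigma|\le\big(\chi^2\,\mathbb E_fG_N^2\big)^{1/2}\le N^{3/4-3\gamma+o(1)}.
$$
Combining this with (11) gives

$$
\mathrm{MTR}_N(f^+)-\mathrm{MTR}_N(f)\ge N^{3/4-2\gamma}\beta_j(f)^2-N^{3/4-3\gamma+o(1)}-N^{1/2}. \tag{13}
$$

Take $\Pi=\delta_0$ and $f=0$. Both populations eventually lie in the class, and one of them has $|\mathrm{MTR}_N|\ge N^{3/4-2\gamma-o(1)}$. Let $\gamma\downarrow0$.

**Part 3.** Here $d=0$, so every draw from $Q_0$ depends only on $\mu$. By Lemma 2(b,d), there is a constant $v_0$ such that $\lambda W$ lies in
$$
\mathcal B=\{\|f\|_\infty\le c_0,\ \|f\|_A\le v_0\}
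$$
with positive probability. For large $N$ we have $\mathcal B\subset\mathcal E_N$, and $\Pi=Q_0(\cdot\mid\mathcal B)$ does not depend on $N$.

Draw $f\sim Q_0$. Set $f^\circ=f^+$ if $f\in\mathcal B$, and $f^\circ=f$ otherwise. By (13), Lemma 9 and Theorem 2,

$$
\mathbb E\,\mathrm{MTR}_N(f^\circ)\ge N^{3/4-2\gamma-o(1)}-N^{1/2+o(1)}.
$$

By Lemma 2(a,b), $f^\circ\notin\mathcal E_N$ has probability at most $Ce^{-c(\log N)^{3/2}}$. Since $|\mathrm{MTR}_N|\le NH$, this event contributes $o(1)$. Some element of $\mathcal E_N$ therefore has regret at least $N^{3/4-2\gamma-o(1)}$. Let $\gamma\downarrow0$. ∎

### B.6 Proof of Sublinear Regret under Continuity

*Proof of Theorem 4.* All log-potentials below satisfy $\|f\|_\infty\le M$. For $(y,x)\in\mathcal Z$, define
$$
\mathcal Tp(y,x)=\int\varphi_\sigma(y-\mu)p(\mu,x)\,d\mu,\qquad\mathsf d(f)=\|\mathcal T(p_f-p_{f^\star})\|_{L^1(\mathcal Z)}.
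$$

**Step 1: consistency in $\mathsf d$.** Fix $\gamma\in(0,1)$ and let $n=\lceil\gamma N\rceil$. Polynomial multiples of $\omega$ lie in $\mathbb H$ and are dense in $C(\mathcal Z)$. By Lemma 2(d), every uniform ball around $f^\star$ has positive prior mass. Optimising $\delta$ in (3) gives $Q_t\le e^{o(N)}\Lambda_tQ_0$.

The set $\{\|f\|_A>N\}$ has prior mass at most $Ce^{-cN^2}$, so its expected posterior mass vanishes. By Lemma 2(a), every other $f$ is within $o(1)$ of a bounded polynomial of degree $6k$. These polynomials lie in a space of dimension $o(N)$. Hence $\{\mathsf d>\gamma,\ \|f\|_A\le N\}$ splits into $e^{o(N)}$ pieces, each having a member $f_0$ with $\|p_f-p_{f_0}\|_1\le\gamma/2$ throughout the piece.

For one piece, let $\phi=\operatorname{sign}\mathcal T(p_{f_0}-p_{f^\star})$ on $\mathcal Z$, and let $\phi=0$ elsewhere. Then $\mathbb E_f\phi-\mathbb E_{f^\star}\phi\ge\gamma/2$ on the piece. Let $F=\{\hat\phi_n>\mathbb E_{f^\star}\phi+\gamma/4\}$. The event $\mathcal G_n$ always holds under the cap. For $t\ge t_n$, Lemma 4 with $y_0=1$ gives

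$$
\mathbb E_{f^\star}Q_t(\text{piece})\le\mathbb P_{f^\star}(F)+e^{o(N)}\sup_{f\in\text{piece}}\mathbb P_f(F^c)\le e^{-c\gamma^3N+o(N)}.
$$

Summing over the pieces shows that $\sup_{t\ge t_n}\mathbb E_{f^\star}Q_t(\mathsf d>\gamma)\to0$.

**Step 2: continuity of the decision rule.** Define a finite measure $\mathsf m$ on states. It uses Lebesgue measure for $x$, counting measure for action strings shorter than $H$, and the density $\sup_{m\in[0,1]}\varphi_\sigma(r-m)$ for each reward. Put

$$
\mathsf e(f)=\int\sum_a\big|\pi^f(a\mid s)-\pi^{f^\star}(a\mid s)\big|\,\mathsf m(ds).
$$

We claim that $\mathsf d(f)\to0$ implies $\mathsf e(f)\to0$.

On $L^2([0,1]^K)$, the operator $\mathcal T$ is self-adjoint. It is injective, by analytic continuation and the Fourier transform. The images of bounded functions are therefore dense. For any such image $v$, the convergence $\mathsf d(f)\to0$ implies
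$$
\int\Big|\int v(\mu)(p_f-p_{f^\star})(\mu,x)\,d\mu\Big|\,dx\to0 .
$$
The densities are uniformly bounded, so this extends to all $v\in L^2$.

For a fixed history $\tau$, take $v=\mathcal L_\tau\mathbf 1\{a^*=a\}$ and $v=\mathcal L_\tau$. These give the numerator and denominator of $\pi^f(a\mid x,\tau)$. The denominator is at least $e^{-2M}\int\mathcal L_\tau>0$. The action probabilities thus converge in $L^1(dx)$ for each $\tau$, and dominated convergence proves the claim.

**Step 3: regret.** Let $t$ belong to user $i$'s session, and let $t'$ be the last interaction before $x_i$ is revealed. Only boundedly many users produce data between $t'$ and $t$. Each user's likelihood factor is within $e^{\pm2M}$ of its value at $f=0$. Hence $Q_t\le CQ_{t'}$.

Given $\mathcal D_{t'}$, user $i$'s parameter and noise are fresh. Summing over possible action strings shows that the conditional law of $s_t$ is at most $e^{2M}\mathsf m$. By (8),

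$$
|\mathrm{MTR}^{(i)}(f^\star)|\le C\,\mathbb E_{f^\star}\int\mathsf e(f)\,Q_{t'}(df).
$$

For all but $\gamma N+O(1)$ users we have $t'\ge t_n$. Step 1 gives

$$
\limsup_N\frac{|\mathrm{MTR}_N(f^\star)|}N\le C\Big(\gamma+\sup_{\mathsf d(f)\le\gamma}\mathsf e(f)\Big).
$$

By Step 2, the right side tends to zero as $\gamma\downarrow0$. ∎
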